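# Doubly Exponential Overshoot in Data-Driven Decentralized Control with Unmeasured Time-Varying Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the cost of removing interconnection measurements from data-driven decentralized control. We consider noise-free discrete-time networks of $M$ subsystems with time-varying Lipschitz interconnections. Each subsystem has at most two candidate models, and each candidate satisfies a local semidefinite stabilizability condition with a uniform margin. We construct a tree of maximum degree three, with parameters that are large but independent of $M$, on which every deterministic controller using only local input-state data has worst-case overshoot at least $\exp\exp(M^{1-o(1)})$. Exhaustive search achieves $\exp\exp(O(M))$, so the bound is nearly sharp. On the same network, three samples of the interconnection inputs suffice to keep every local state below a bound independent of $M$.

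## 1. Introduction

A large-scale system is usually operated by many local controllers, each of which sees one subsystem. When these controllers must be found from data, the attraction of a decentralized design is that the effort per subsystem need not grow with the network. Liao et al. (2024) obtained such a design for linear subsystems with Lipschitz interconnections. Each subsystem solves a semidefinite program built from its state, its control input and its interconnection input. The last signal is generated by other subsystems, and it is not used once the gains are known. This work asks whether it can be dispensed with altogether.

Designs that descend from Willems et al. (2005) and De Persis and Tesi (2020) commonly rely on such measurements. In Nakano et al. (2025), dissipativity certificates are computed from noisy data that include interconnection inputs. In Zaker et al. (2026), infinite networks are stabilized using data from each subsystem and its neighbors. Information is also exchanged in the adaptive schemes of Datta and Ioannou (1991), Yu et al. (2023) and Renganathan et al. (2023). Fully decentralized adaptive controllers are available under structural conditions, as in Gavel and Šiljak (1989) and Zhang et al. (2000).

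Lower bounds have mostly concerned a single learner. In Chen and Hazan (2021), the start-up cost of black-box control is shown to be exponential in the state dimension. In Tsiamis et al. (2022), exponential lower bounds are proved for the sample complexity of stabilization. For several learners, Asghari et al. (2020) show that sublinear regret can be impossible without communication.

We show that decentralization can add a second exponential. The subsystems are those of Liao et al. (2024), but the interconnections may vary with time, a case their stability proof covers without change. Knowing the magnitude of each interconnection input limits the overshoot to $\exp(O(M))$. Without this information, every deterministic controller can be forced to an overshoot of $\exp\exp(M^{1-o(1)})$. This holds even though signals travel one link per sample and are attenuated at every step, and the correct gains make the network a uniform contraction.

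Section 2 describes the setting. Section 3 proves the lower bound, a nearly matching upper bound, and a weaker lower bound for randomized controllers. Section 4 evaluates interconnection sensing, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb I[a,b]=\{a,\dots,b\}$. Logarithms have base 2 unless marked. The number of logarithms needed to bring $n$ down to at most 1 is $\log^*n$. Inequalities between measures hold on every set.

## 2. Preliminaries

### 2.1 System Description

For $i\in\mathbb I[1,M]$, let

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\sum_{j\ne i}G_{ij}\,g_{ij}(k,x_j(k)).\tag{1}$$

Write the sum as $\mathcal G_i\phi_i(k)$, where the interconnection input $\phi_i$ stacks the vectors $g_{ij}$.

**Assumption 1.** There are known matrices $W_{ij}$ such that $g_{ij}(k,0)=0$ and $\|g_{ij}(k,x)-g_{ij}(k,x')\|\le\|W_{ij}(x-x')\|$ for all $k,x,x'$.

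Let $\mathcal W_i$ stack the matrices $W_{ji}$. Then

$$\sum_i\|\phi_i\|^2\le\sum_{i,j}\|W_{ij}x_j\|^2=\sum_i\|\mathcal W_ix_i\|^2.\tag{2}$$

**Assumption 2.** The triple $(A_i,B_i,\mathcal G_i)$ is constant and is one of $J_i$ known candidates. There is $L\ge2$ such that each candidate has a gain $K_i$ and a function $V_i(x)=x^\top P_ix$ satisfying

$$V_i\big((A_i+B_iK_i)x+\mathcal G_i\phi\big)+\|\mathcal W_ix\|^2\le(1-L^{-1})\big(V_i(x)+\|\phi\|^2\big)\tag{3}$$

for all $x,\phi$. Moreover, $L^{-1}I\preceq P_i\preceq LI$, and $A_i,B_i,\mathcal G_i,\mathcal W_i,K_i$ have norm at most $L$.

**Remark 1.** After a Schur complement, the semidefinite condition of Liao et al. (2024) says that the left side of (3) is less than $V_i(x)+\|\phi\|^2$ for $(x,\phi)\ne0$. Thus (3) is their condition with a quantified margin. The next lemma is their stability argument.

**Lemma 1.** *With the gains of the true candidates, $V=\sum_iV_i$ satisfies $V(x(k+1))\le(1-L^{-1})V(x(k))$.*

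**Proof.** Sum (3) over $i$ and use (2). ∎

### 2.2 Local Data

**Definition 1.** A *local controller* is any family of maps

$$u_i(k)=\pi_{i,k}\big(x_i(0),\dots,x_i(k),u_i(0),\dots,u_i(k-1)\big).$$

The *overshoot* of a controller is the supremum of $\|x(k)\|$ over all $k$, all $\|x(0)\|\le1$, all candidates and all interconnections satisfying Assumption 1. Its infimum over local controllers is $\Gamma^*$.

The maps may be designed jointly, with knowledge of the graph and all candidate lists. They have a common clock and unlimited memory, and they may perform any experiment along the trajectory.

### 2.3 A Comb Network

The lower bound uses a line of $n$ unactuated scalar subsystems $s_i$. Each carries one actuated subsystem $(p_i,q_i)$, called *site* $i$, so that $M=2n$:

$$\begin{aligned}
s_i(k+1)&=\kappa\big(s_{i-1}(k)+s_i(k)+s_{i+1}(k)+|q_i(k)|\big),\\
p_i(k+1)&=\eta\,q_i(k)+\kappa\,\alpha_i(k)s_i(k),\\
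q_i(k+1)&=\theta_i\Lambda\,p_i(k)+u_i(k)+\kappa\,\gamma_i(k)s_i(k).
\end{aligned}\tag{4}$$

Here $s_0=s_{n+1}=0$, $\kappa=1/8$, $\Lambda\ge16$ and $\eta=\kappa^2/(2\Lambda)$. The signs $\theta_i\in\{\pm1\}$ and the coefficients $\alpha_i(k),\gamma_i(k)\in[-1,1]$ are unknown. Each site is controllable from $u_i$, and its controller sees $(p_i,q_i)$.

Assumption 1 holds with $W=1$ along the line, $W=\sqrt2$ from $s_i$ to site $i$, and $W=[0\ \ 1]$ from site $i$ to $s_i$. Take $P_i=8I$ and $u_i=-\theta_i\Lambda p_i$. The left side of (3) is then at most $\frac92s_i^2+\frac12\|\phi\|^2$ on the line, and at most $2q_i^2+\frac14\|\phi\|^2$ at a site. Hence (3) holds even with the factor $3/4$, and Assumption 2 holds with $L=\Lambda$. With the correct gains,

$$\|x(k+1)\|^2\le\tfrac34\|x(k)\|^2.$$

## 3. Main Results

A site that acts on the wrong sign amplifies an incoming signal, and its data then show the true sign. If the line carries a sufficiently large signal, it can counterfeit the same evidence for the opposite sign. We will mix real and counterfeit evidence so that the sites learn almost nothing, while the real amplifications supply the signal needed for the counterfeits.

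Fix a local controller for (4) and put $H=\log_{16}\Lambda$. The initial state has $q_1(0)=1$ and all other coordinates zero.

A *pulse* $(i,t,\ell,c)$ consists of a site $i$, an integer time $t\ge3$, a real *level* $\ell$ and a *claim* $c\in\{\pm1\}$. A *list* is a finite set of pulses with at most one for each site and time. Given a list, set $y_i(t)=16^{\ell-t}$ and $c_i(t)=c$ if it contains $(i,t,\ell,c)$, and set both to zero otherwise. Its *apparent trajectory* is generated by the controller and

$$p_i(k+1)=\eta q_i(k)+y_i(k+2)/\Lambda,\qquad q_i(k+1)=u_i(k)+c_i(k+1)y_i(k+1).\tag{5}$$

The apparent trajectory of a site depends only on its own pulses. It does not involve $\theta$.

A pulse is *genuine* if $c=\theta_i$. It is *productive* if $c\,u_i(t-1)\ge0$, in which case $|q_i(t)|\ge16^{\ell-t}$. The input $u_i(t-1)$ depends neither on this claim nor on later pulses. Therefore at least one of the two claims is productive.

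A productive pulse $(i',t',\ell',c')$ *supports* the pulse $(i,t,\ell,c)$ if

$$t-t'\ge|i-i'|+3,\qquad \ell\le\begin{cases}\ell'+H,&c=\theta_i,\\ \ell',&c\ne\theta_i.\end{cases}\tag{6}$$

The initial state counts as a productive pulse with $i'=1$ and $t'=\ell'=0$.

**Lemma 2.** *Fix $\theta$. If every pulse of a list is supported, then the apparent trajectory is the trajectory of the sites in (4) for some $\alpha_i(k),\gamma_i(k)\in[-1,1]$.*

**Proof.** Define $p_i,q_i$ by (5), and then define $s_i\ge0$ by the first line of (4). Put $q_i(-1)=0$. The other two lines of (4) hold if

$$\begin{aligned}
\kappa\alpha_i(k)s_i(k)&=y_i(k+2)/\Lambda,\\
\kappa\gamma_i(k)s_i(k)&=(c_i(k+1)-\theta_i)y_i(k+1)-\theta_i\Lambda\eta\,q_i(k-1).
\end{aligned}\tag{7}$$

It suffices to bound both right sides in modulus by $\kappa s_i(k)$.

By positivity, $s_i(k)\ge\kappa^{k-t'}|q_{i'}(t')|$ whenever $k\ge t'+1+|i-i'|$. For a pulse supported as in (6), this gives

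$$\kappa s_i(k)\ge 8^{-(t-t')}16^{\ell'-t'}\ge8\cdot16^{\ell'-t},\qquad k\in\{t-2,t-1\}.\tag{8}$$

Since $y_i(t)/\Lambda=16^{\ell-H-t}\le16^{\ell'-t}$, the first bound follows.

In the second line of (7), the first term vanishes unless there is a non-genuine pulse at time $t=k+1$. Its modulus is then $2\cdot16^{\ell-t}\le\kappa s_i(k)/2$ by (8). The last term has modulus $\kappa^2|q_i(k-1)|/2\le\kappa s_i(k)/2$. ∎

It remains to find a long supported list whose levels rise faster than time. Amplifications must usually occur close together, because travel takes time. However, a small set of sites soon guesses all its signs correctly. We therefore use a hierarchy of scales, described by the following induction hypothesis.

**Definition 2.** A *placement* of width $w$ consists of a set $\mathcal I$ of $w$ consecutive sites, a start time $t_0\ge2$ and a base level $\ell_0$. A *ladder* with parameters $(w,r,E,N,T,h)$ assigns to each placement $r$ disjoint subsets of $\mathcal I$, called *teams*, with the following properties.

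1. Each team $A$ has a finitely supported *reference law* $\mathsf Q_A$ on lists at its sites, depending only on the placement. Every pulse in such a list has time in $(t_0+(j-1)T,\,t_0+jT]$ and level at most $\ell_0+jh$, for some $j\in\mathbb I[1,N]$.

2. A *past* of $A$ is any list $\rho_A$ at its sites with times at most $t_0$. Each past determines an *exceptional set* $\mathcal B_A(\rho_A)\subset\{\pm1\}^{\mathcal I}$ of uniform probability at most $2^{-E}$.

3. Given pasts for all teams, and $\theta|_{\mathcal I}$ outside the $r$ exceptional sets, there is a random list at the teams' sites, called the *run*. Its restriction to each team $A$ has law at most $8\mathsf Q_A$. Every realization, appended to the pasts, satisfies:
   - **(a)** each pulse of the run is supported by a pulse of the run, or is genuine with level at most $\ell_0+H$;
   - **(b)** for each $j\in\mathbb I[1,N]$, the run has a productive pulse with level at least $\ell_0+jh$ and time at most $t_0+jT$.

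There is a ladder with parameters

$$(w,r,E,N,T,h)=(4,1,4,1,1,H).\tag{9}$$

Its team consists of all four sites. The reference law is uniform on the eight single pulses with time $t_0+1$ and level $\ell_0+H$. A sign vector is exceptional if none of the four genuine pulses is productive, which has probability at most $2^{-4}$. Otherwise, the run is one productive genuine pulse.

The next lemma is the main step. It hides the real run at a geometrically distributed time. Related uses of a hidden geometric time appear in Rubinstein (1989) and Gordon et al. (2011).

**Lemma 3.** *Suppose a ladder with parameters $(w,r,E,N,T,h)$ exists and $E\ge4r$. For an integer $w'\le n$, put*

$$m=\Big\lfloor\frac{w'}{31w}\Big\rfloor,\qquad E'=\Big\lfloor\frac{Em}{16r}\Big\rfloor,\qquad\Delta=T+w'+2.$$

*If $E'\ge124r$, there is a ladder with parameters*

$$(w',r',E',N',T',h')=\big(w',\ 31r,\ E',\ 2^{E'},\ NT+E'\Delta,\ Nh\big).$$

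**Proof.** Fix a placement of width $w'$, with start time $t_0$ and base level $\ell_0$. Choose in it $31m$ disjoint intervals of width $w$, called *boxes*, and divide them into 31 *groups* of $m$ boxes. The teams in (9), and those built here, depend only on the interval of the placement. For each group and each $a\in\mathbb I[1,r]$, form a new team from the $a$th teams of its boxes.

We generate a list in $N'$ consecutive blocks. Block $b$ starts at time $\tau_b=t_0+(b-1)T'$ and has base level $\lambda_b=\ell_0+(b-1)h'$.

*Step 1: trials.* Fix $\theta$ and all pulses up to time $\tau_b$. For each *lead* $d\in\mathbb I[0,E'-1]$, place the old ladder on each box, with start time $\tau_b+(E'-d)\Delta$ and base level $\lambda_b$. Its pasts are the pulses already generated. Call the box *usable* if its signs avoid all $r$ exceptional sets.

For a new team $A$, let $\mathsf Q_{A,d}$ be the uniform mixture of the $m$ reference laws of its constituent teams. This mixture depends on $b$, but not on $\theta$ or the earlier pulses.

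Define the *trial* of a group at lead $d$ as follows. If at least $m/2$ of its boxes are usable, choose a usable box uniformly and draw its run. Otherwise, draw a list from $\mathsf Q_{A,d}$ for each team $A$ of the group. In both cases, the law $\mathsf P_{A,d}$ of the list received by $A$ satisfies

$$\mathsf P_{A,d}\le16\,\mathsf Q_{A,d}.$$

Consequently, $\mathsf R_{A,d}=(16\mathsf Q_{A,d}-\mathsf P_{A,d})/15$ is a probability law, supported within the support of $\mathsf Q_{A,d}$.

*Step 2: decoys.* Draw a lead $d$ with probability

$$\mu_d=\frac{2^{-d-1}}{1-2^{-E'}},\qquad d\in\mathbb I[0,E'-1].\tag{10}$$

Choose one group uniformly and perform its trial at lead $d$. If $d\ge1$, give each team $A$ in the other 30 groups a *decoy* list drawn from $\mathsf R_{A,d-1}$. If $d=0$, give these teams the empty list.

Conditional on the entire earlier history, team $A$ receives a list with law

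$$\frac1{31}\sum_{d=0}^{E'-1}\mu_d\mathsf P_{A,d}+\frac{30}{31}\sum_{d=0}^{E'-2}\mu_{d+1}\mathsf R_{A,d}+\frac{30}{31}\mu_0\delta_\emptyset.$$

Since $\mu_{d+1}=\mu_d/2$, the terms $\mathsf P_{A,d}$ cancel for $d\le E'-2$. Adding the positive measure $\frac{15}{31}\mu_{E'-1}\mathsf R_{A,E'-1}$ gives

$$\frac{16}{31}\sum_{d=0}^{E'-1}\mu_d\mathsf Q_{A,d}+\frac{30}{31}\mu_0\delta_\emptyset.\tag{11}$$

This measure has mass at most $1+2^{-E'}$, and it depends neither on $\theta$ nor on the history.

Define $\mathsf Q'_A$ as the product over the blocks of the normalized measures (11). It satisfies property 1. By successive conditioning, for every $\theta$ the complete new list $\omega_A$ of team $A$ satisfies

$$\operatorname{Law}(\omega_A)\le(1+2^{-E'})^{N'}\mathsf Q'_A\le4\mathsf Q'_A.\tag{12}$$

*Step 3: exceptional sets.* Fix the past $\rho_A$. Say that $A$ is *blocked* if, for some block and lead, at least $m/(2r)$ of its constituent teams have the signs of their box in their exceptional set. Whether this happens is determined by $\theta$ and $\omega_A$.

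Now fix $\omega_A$ and let $\theta$ be uniform. The exceptional sets are then fixed, and the signs in different boxes are independent. A union bound over sets of boxes shows that one given block and lead cause blocking with probability at most

$$2^m2^{-Em/(2r)}\le2^{-Em/(4r)}\le2^{-4E'}.$$

Hence $A$ is blocked with probability at most $E'2^{-3E'}$. Define

$$\mathcal B'_A(\rho_A)=\Big\{\theta:\ \mathsf Q'_A\{\omega_A: A\text{ is blocked}\}>\frac1{8r'}\Big\}.$$

By Fubini's theorem and Markov's inequality, this set has uniform probability at most

$$8r'E'2^{-3E'}\le2(E')^22^{-3E'}\le2^{-E'}.$$

This is property 2.

*Step 4: the run.* Suppose that $\theta$ avoids all the new exceptional sets. By (12), the probability that some team is blocked is at most $r'\cdot4/(8r')=1/2$. Define the new run by conditioning on no team being blocked. Its team marginals are at most $8\mathsf Q'_A$.

In every realization, each group has at least $m/2$ usable boxes at every block and lead. Each trial performed is therefore a run of the old ladder. In block $b$, it has a productive pulse of level at least $\lambda_b+Nh$ by time $\tau_b+T'$. This proves (b).

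To prove (a), first take a trial pulse that is not supported within its trial. It is genuine, has level at most $\lambda_b+H$, and occurs after time $\tau_b+\Delta$. For $b=1$, this is allowed by (a). For $b>1$, it is supported by the productive pulse just found in block $b-1$.

Finally, take a decoy pulse, and let $\tau$ be the start time of the trial in its block. The decoy belongs to the support of an old reference law with start time $\tau+\Delta$. For some $j$, its level is therefore at most $\lambda_b+jh$, and its time is at least

$$\tau+\Delta+(j-1)T+1=\tau+jT+w'+3.$$

By (b) for the old ladder, a pulse of the trial supports it. ∎

Each application of Lemma 3 produces a run that is exponentially longer than its width. The time spent on travel and decoys at the next scale is then negligible, which allows one fixed $\Lambda$ to serve at all scales.

**Theorem 1.** *There are absolute constants $\Lambda_0$, $C$ and $n_0$ such that the comb network (4) with $n\ge n_0$ sites has the following properties.*

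*(i) For every $\Lambda\ge\Lambda_0$,*

$$\log\log\Gamma^*\ \ge\ n\,2^{-C(\log^*n)^2}=n^{1-o(1)}.$$

*(ii) For $\Lambda=16^{n^2}$, one has $\log\log\Gamma^*\ge2^{-11}n$.*

**Proof.** Suppose that Lemma 3 has produced a ladder of width $n$ with $h\ge2T$. Its parameters satisfy $N=2^E$, $E\ge4r$ and $T\ge n+2$. Place it on the whole comb with $t_0=n+2$, $\ell_0=0$ and empty pasts. Since $r2^{-E}<1$, some $\theta$ avoids all exceptional sets.

Take any realization of the run. By (a), each pulse is supported within the run or by the initial state. Lemma 2 and (b) give a trajectory of (4) with

$$\max_{i,k}|q_i(k)|\ge16^{N(h-T)-n-2}\ge16^{(N-1)T}\ge2^{2^E}.\tag{13}$$

The controller was arbitrary, so it remains to choose the parameters.

For (ii), apply Lemma 3 once to (9), with $w'=n$. For large $n$, we obtain $2^{-11}n\le E'\le n/496$ and $T'=1+E'(n+3)\le n^2/2$. Since $h'=H=n^2$, (13) applies.

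For (i), put $\bar w_1=2^{88}$ and $\bar w_{j+1}=2^{\bar w_j^{1/4}}$. These integers satisfy $\bar w_j\ge2^{22(j+1)^2}$ and $\bar w_{j+2}\ge2^{\bar w_j}$. For $n>31\bar w_1$, let $\nu$ be the least index with $n\le31\bar w_\nu$. Then $\nu=O(\log^*n)$.

Starting from (9), with $w_0=4$, apply Lemma 3 with widths $w_j=\bar w_j$ for $1\le j<\nu$, and finally $w_\nu=n$. These widths satisfy $w_j\ge31w_{j-1}$ and $w_j\ge2^{22j^2}$. We claim that

$$r_j=31^j,\qquad w_j2^{-11j^2}\le E_j\le w_j.\tag{14}$$

This holds for $j=0$. Given (14), both floors in Lemma 3 have arguments at least 1, so each loses at most a factor of two. Thus

$$\frac{w_{j+1}}{496}\ge E_{j+1}\ge\frac{E_jw_{j+1}}{1984\,r_jw_j}\ge w_{j+1}2^{-11(j+1)^2}.$$

In particular, $E_{j+1}\ge\sqrt{w_{j+1}}\ge4\cdot31^{j+1}$. This verifies the hypotheses of Lemma 3 at every scale and proves (14).

The recursions for $T$ and $h$ give

$$\frac{T_{j+1}}{h_{j+1}}\le\frac{T_j}{h_j}\Big(1+\frac{w_{j+1}^2}{N_j}\Big).$$

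For $1\le j<\nu$, we have $w_{j+1}\le31\bar w_{j+1}$ and $N_j\ge2^{\sqrt{w_j}}$, so

$$\frac{w_{j+1}^2}{N_j}\le2^{10+2w_j^{1/4}-w_j^{1/2}}\le2^{-j}.$$

Consequently, $T_\nu/h_\nu\le e(1+\bar w_1^2)/H$. Choose $\Lambda_0$ so that this is at most $1/2$. Then (13) and (14) give $\log\log\Gamma^*\ge n2^{-11\nu^2}$. ∎

**Remark 2.** Input-state data from earlier experiments started at rest do not help, however rich the inputs are. For the empty list, the coefficients (7) make these data identical for all $\theta$.

**Remark 3.** The constant $\Lambda_0$ given by the proof is enormous, and we have not optimized it. Time variation can be traded for the sector bound $\|g_{ij}(x)\|\le\|W_{ij}x\|$, which is all that Lemma 1 uses. Append to each line subsystem a coordinate $\zeta_i(k+1)=\zeta_i(k)/2$ with a small positive initial value. The finitely many coefficients needed for (13) can be interpolated by continuous functions of $\zeta_i$ with values in $[-1,1]$. The resulting interconnections are time-invariant and obey the sector bound, though they need not obey the incremental bound of Assumption 1.

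The next theorem shows that Theorem 1 is nearly sharp. Its controller runs the search of Mårtensson (1985) separately at each subsystem. Ye (1999) uses a related decentralized search with Nussbaum gains.

**Theorem 2.** *Under Assumptions 1 and 2, let $J=\prod_iJ_i$. There is a local controller that drives every trajectory to zero and has overshoot at most $(20L^8M)^{J/2}$.*

**Proof.** Put $\beta=20L^8M$, and list the $J$ tuples of candidates periodically as $\sigma^1,\sigma^2,\dots$. At time $k$, the *stage* of subsystem $i$ is the least $j\ge1$ with $\sum_{l\le k}\|x_i(l)\|^2\le\beta^j$. It applies the gain that $\sigma^j$ assigns to it.

Choose $j$ such that $\sigma^j$ is the true tuple and $\|x(0)\|^2\le\beta^{j-1}$. We prove by induction that

$$\sum_{l\le k}\|x(l)\|^2\le\beta^j\quad\text{for all }k.$$

Suppose this holds for $k$, so that no stage exceeds $j$ up to time $k$. Write $x(l+1)=f_l(x(l))+v(l)$, where $f_l$ is the closed loop with the true gains. The error $v_i(l)$ vanishes at stage $j$, and at lower stages its norm is at most $2L^2\|x_i(l)\|$. Hence

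$$\sum_{l\le k}\|v(l)\|^2\le4L^4M\beta^{j-1}.$$

By Lemma 1,

$$V(x(l+1))^{1/2}\le\Big(1-\frac1{2L}\Big)V(x(l))^{1/2}+V(v(l))^{1/2}.$$

Young's convolution inequality and the bounds on $P_i$ now give

$$\sum_{l\le k+1}\|x(l)\|^2\le4L^4(1+4L^4M)\beta^{j-1}\le\beta^j.$$

Thus $x(k)\to0$. If $\|x(0)\|\le1$, we may take $j\le J$. ∎

For the comb, $J=2^n$. Therefore $\log\log\Gamma^*=M^{1-o(1)}$ for fixed $\Lambda\ge\Lambda_0$, and $\log\log\Gamma^*=\Theta(M)$ for $\Lambda=16^{n^2}$.

In Theorem 1, the interconnections are chosen with knowledge of the controller. If $\Lambda$ may grow with $n$, a single distribution of networks defeats every controller, including randomized ones.

**Theorem 3.** *In (4), take $\Lambda=16^{n^2}$ and $\eta=0$. Allow $\alpha_is_i$ and $\gamma_is_i$ to be replaced by time-varying 1-Lipschitz functions of $s_i$ that vanish at zero. There is a distribution of signs and interconnections such that every randomized local controller, with a possibly shared seed independent of them, satisfies*

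$$\sup_k\|x(k)\|\ge2^{2^{\sqrt n/16}}$$

*from the unit initial state above, with probability $1-o(1)$ uniformly in the controller.*

**Proof.** See Appendix A. ∎

## 4. Application to Interconnection Sensing

Theorem 1 measures the value of the interconnection data assumed by Liao et al. (2024). One scalar per subsystem already removes an exponential. On the comb, three full samples make the local transients independent of the network size.

**Theorem 4.** *(i) Under Assumptions 1 and 2, suppose that at time $k+1$ subsystem $i$ also knows a number $\psi_i(k)$ with*

$$\|\phi_i(k)\|^2\le\psi_i(k)\le\sum_j\|W_{ij}x_j(k)\|^2.$$

*Then decentralized exponential stabilization is possible with overshoot at most $L(3L^3)^{\sum_i(J_i-1)}$.*

*(ii) On the comb (4), suppose that each site measures $\phi_i(k)$ for $k=0,1,2$, and that $\|x(0)\|\le1$. Then the state can be driven to zero with every coordinate bounded by $72\Lambda^3$.*

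**Proof.** For (i), we discard candidates in the manner of Fu and Barmish (1986). Each subsystem applies the gain of its current candidate. It moves to the next candidate when

$$V_i(x_i(k+1))+\|\mathcal W_ix_i(k)\|^2>(1-L^{-1})\big(V_i(x_i(k))+\psi_i(k)\big).$$

By (3), the true candidate is never discarded, so there are at most $\sum_i(J_i-1)$ switches. At a step without switches, (2) shows that the sum of the current functions $V_i$ contracts by $1-L^{-1}$. At any step, $\|x(k+1)\|\le3L^2\|x(k)\|$, so this sum grows by a factor of at most $9L^6$. The claim follows.

For (ii), apply $u_i(0)=16\Lambda$ and $u_i(1)=u_i(2)=0$. Then $|q_i(1)|\ge14\Lambda$ and $|s_i(1)|\le1/2$. Any interconnection allowed by Assumption 1 gives

$$|p_i(2)|\ge14\Lambda\eta-\kappa/\sqrt2>0.$$

The equation for $q_i(3)$ now determines $\theta_i$. The largest coordinate modulus is at most $18\Lambda$ at time 1, and it grows by a factor of at most $2\Lambda$ in each of the next two steps. From time 3, apply $u_i=-\theta_i\Lambda p_i$. The largest modulus then never increases, and Lemma 1 gives convergence. ∎

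**Table 1.** Best achievable overshoot on the comb, for fixed $\Lambda\ge\Lambda_0$.

| Information at site $i$ | Overshoot |
|---|---|
| Local state and the true sign | $1$ |
| Local state and three samples of $\phi_i$ | $O(\sqrt M)$, and $O(1)$ per coordinate |
| Local state and the norm of $\phi_i$ | at most $\exp(O(M))$ |
| Local state only | $\exp\exp(M^{1-o(1)})$ |

## 5. Conclusions

When interconnections vary with time, information about them can decide whether data-driven decentralized stabilization scales. Without it, deterministic controllers can face doubly exponential overshoot on a sparse, uniformly stabilizable network with one unknown sign per actuator. Exhaustive search is then optimal up to a factor $2^{O((\log^*M)^2)}$ in the second exponent.

We have not determined whether this factor can be removed for fixed $\Lambda$, or whether Theorem 3 holds for fixed $\Lambda$. The lower bounds also do not cover interconnections that are both time-invariant and Lipschitz with the bounds $W_{ij}$.

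## Appendix A. Proof of Theorem 3

Put $m=\lfloor\sqrt{n/3}\rfloor$, $E'=\lfloor m/8\rfloor$, $\Delta=n+2$ and $T=E'\Delta$. For large $n$, we have $H=n^2\ge2T$ and $E'\ge\sqrt n/16$. Choose $3m$ disjoint teams of $m$ sites, arranged in $m$ triples, and draw $\theta$ uniformly.

In each block $b\in\mathbb I[1,2^{E'}]$, draw one lead $d$ from (10), and treat each triple independently as follows.

- Choose one team uniformly. Give a uniformly chosen site of that team a genuine pulse of level $bH$ at time $(b-1)T+(E'-d)\Delta$.
- If $d\ge1$, give a uniformly chosen site of each other team a pulse of the same level, $\Delta$ steps later, with the false claim $-\theta_i$.

Define the two interconnection inputs of site $i$ to be

$$\min\Big\{|s_i|,\frac{y_i(k+2)}{\kappa\Lambda}\Big\},\qquad c_i(k+1)\min\Big\{|s_i|,\frac{|c_i(k+1)-\theta_i|\,y_i(k+1)}{\kappa}\Big\}.$$

They are 1-Lipschitz, vanish at zero and do not depend on the controller. We may therefore fix its seed.

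Suppose every block has a productive genuine pulse in the apparent trajectory. Then all pulses are supported. By (8), the minima above equal their second arguments, so the apparent trajectory is the actual one. The last block gives

$$\sup_k\|x(k)\|\ge16^{2^{E'}(H-T)}\ge2^{2^{E'}}.$$

It remains to bound the probability that some block has no such pulse. In one block, a given site receives a genuine pulse at the time associated with lead $d$ with probability $\mu_d/(3m)$. For $d\le E'-2$, it receives a false pulse at that time with the same probability, since $2\mu_{d+1}=\mu_d$. Adding mass $\mu_{E'-1}/3\le2^{-E'}$ therefore makes the law of a team's block independent of $\theta$. As in (12), its complete list has law at most $4\mathsf Q$, where $\mathsf Q$ does not depend on $\theta$.

Fix a team's list, a block and a lead. Under uniform $\theta$, a genuine pulse would be productive at each of its sites independently, with probability at least $1/2$. By Hoeffding's inequality, fewer than $m/4$ sites have this property with probability at most $e^{-m/8}$. Under the actual joint law, the probability is at most $4e^{-m/8}$.

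If every team has at least $m/4$ such sites, the $m$ fresh genuine pulses of the block are all unproductive with conditional probability at most $(3/4)^m$. The total failure probability is thus at most

$$2^{E'}\Big(12mE'e^{-m/8}+(3/4)^m\Big),$$

which tends to zero. ∎
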